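\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{assh}{Hypothesis}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Ints}{\mathbb{Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}

\begin{document}

\begin{frontmatter}
\title{Robust Non-Convergence of the Stationary Regime of Mean Field Imitation Models with Rare Mutations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider $N$ objects with $d\geq 6$ states, which copy the states of one another and mutate at a rate of order $\mu$, where $\mu\to0$ and $N\mu\geq1$. The limit points of the invariant probabilities are known to be invariant for the mean field ODE. We show that the existence of a limit is not a generic property of these models. There is an open set of them, containing the Moran processes of an open set of matrix games, for which the invariant probability puts nearly all its mass close to each of three pure states in turn, periodically in $\log\log(1/\mu)$. The same behaviour occurs for small Brownian perturbations of an open set of reflection-symmetric vector fields on a sphere of dimension at least five.
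\end{abstract}
\end{frontmatter}

\section{Introduction}

A mean field limit describes a large system over a finite time horizon, but it is often the stationary regime that one wants to know. \citet{BLB} proved, under very weak assumptions, that every limit point of the invariant probabilities $\Pi^N$ of the finite systems is invariant for the deterministic limit. When that limit has several invariant probabilities, this leaves open whether $\Pi^N$ converges at all, that is, whether ``the stationary regime of a large system'' has a meaning.

Existing results suggest that it has one, except for specially tuned parameters. If there are finitely many recurrent classes, large deviations select one of them unless certain costs are tied \citep{FW,BS}; see also \citet{Ben98}. On a hyperbolic attractor, small noise selects the Sinai--Ruelle--Bowen measure \citep{Kifer}. \citet{Palis} conjectured that stochastic stability is typical of smooth dynamics. Gibbs measures without a zero temperature limit do exist \citep{vER,CH}, but they rely on ties between ground states, which a small change of the potential removes.

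We show that non-convergence can be robust in a standard class of mean field models, that of imitation with rare mutations. Limits of invariant probabilities in such models are used to define long-run outcomes of evolutionary games \citep{BinSam,FI,Sandholm}.

More precisely, let $\mu$ be the mutation rate, with $\mu\to0$ and $N\mu\geq1$. For every number of states $d\geq6$ and every $\eps>0$, we construct an open set of imitation models with the following property. As $\log\log(1/\mu)$ increases, it passes periodically through three windows, and in the $i$th window the limit points give mass at least $1-\eps$ to the configuration in which all objects are in state $i$ (Theorem~\ref{thm-main}). The set is open in the $C^2$ topology on all the rate functions. It contains the Moran processes of an open set of $d\times d$ payoff matrices.

For \emph{every} model in this set, there is no limit when $\mu=1/N$, and none when $N\to\infty$ first and $\mu\to0$ afterwards. Passing to a subsequence chosen in advance does not help: along any such sequence, convergence fails for almost every matrix in the set (Corollary~\ref{coro}). The phenomenon is not caused by the degeneracy of the noise at the boundary, since it also occurs for Brownian perturbations of an open set of reflection-symmetric vector fields (Theorem~\ref{thm-sphere}). We know of no earlier result giving non-convergence on an open set in either class.

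The construction uses known deterministic mechanisms. Time averages along an orbit attracted by a heteroclinic cycle do not converge \citep{ML,Gau}. Noise normally removes this effect, because it stops the growth of the passage times \citep{SH,Bakhtin}. Here one cycle is placed inside a node of a second one, which restarts it at the same phase after each lapse of order $\log(1/\mu)$. The invariant probability then inherits the oscillation of the time averages. Nested cycles were found in game dynamics by \citet{Chawanya} and studied by \citet{AF}, and the role of phase resetting was pointed out by \citet{ARS}. Following rare types on a logarithmic scale is also a standard device \citep{DM,CKS}. Our contribution is an open set of models for which the resetting can be proved, together with its consequence for the stationary regime.

Openness is always meant within the stated class. We make no claim about generic models that have no symmetry and whose rates are bounded below uniformly in $N$, nor about the regime $N\mu\to0$. The oscillation is very slow, so the results concern the existence of the limit and not populations of moderate size.

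\section{Assumptions and Notation}

\subsection{A Collection of Imitation Processes}

Let $\Delta_d$ be the simplex of probability vectors in $\Reals^d$, with vertices $\ee_1,\dots,\ee_d$. An \emph{imitation model} is a family of strictly positive $C^2$ functions $r_{ij}$ and $m_{ij}$, $i\neq j$, on $\Delta_d$. There are $N$ objects. When their occupancy measure is $y$, each object in state $i$ moves to state $j$ at rate $y_jr_{ij}(y)+\mu m_{ij}(y)$. The occupancy measure $Y(t)$ is thus a Markov process with transitions
\[
y\to y+\frac{\ee_j-\ee_i}{N}\quad\mbox{at rate}\quad Ny_i\bigl(y_jr_{ij}(y)+\mu m_{ij}(y)\bigr).
\]
For $\mu>0$ it is irreducible. We denote its generator by $\calL$ and its invariant probability by $\Pi^{N,\mu}$.

\subsection{The Deterministic Limit}

The drift of $Y$ is $F+\mu G$, where
\[
F_i(y)=y_ig_i(y),\qquad g_i=\sum_{j\neq i}y_j(r_{ji}-r_{ij}),\qquad G_i=\sum_{j\neq i}(y_jm_{ji}-y_im_{ij}).
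\]
We call $g$ the \emph{growth rate} of the model, and write $\varphi$ for the flow of $F$. Let $\calG_d$ be the space of $C^2$ maps $g:\Delta_d\to\Reals^d$ such that $y\cdot g(y)=0$, with the $C^2$ norm. Every $g\in\calG_d$ is a growth rate: take $r_{ij}=c+g_j$ with $c$ large. Since $g$ depends continuously on the $r_{ij}$, an open set of growth rates defines an open set of models.

For a set of states $I$, put $y_I=\sum_{i\in I}y_i$ and $g_I=\sum_{i\in I}y_ig_i/y_I$, with $g_I=\min_{i\in I}g_i$ if $y_I=0$.

\subsection{Scaling Hypothesis}

\begin{assh}\label{hyp}
The pair $(N,\mu)$ runs through a sequence along which $\mu\to0$ and $N\mu\geq1$.
\end{assh}

We write $\ell=\log(1/\mu)$. Under Hypothesis~\ref{hyp}, $Y(t)$ converges in probability to $\varphi_t(y)$ whenever $Y(0)\to y$ \citep{Kurtz}. By \citet[Theorem~1]{BLB}, every limit point of $\Pi^{N,\mu}$ is therefore invariant for $\varphi$.

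\subsection{Examples}

For a square matrix $A$, let $g^A_i(y)=(Ay)_i-y\cdot Ay$. If $A$ has positive entries, the choice $r_{ij}(y)=(Ay)_j$ is the \emph{Moran process} of the game $A$. Its growth rate is $g^A$, and $\varphi$ is the replicator flow. Adding a constant to all the entries of $A$ does not change $g^A$.

Since the $m_{ij}$ are arbitrary, $\mu=1/N$ covers the usual scaling of population genetics. With $\mu=1/N$ and $m_{ij}=r_{ij}$, there is no mutation, but each state has one committed object that can be copied and never moves, as in \citet{Sandholm}.

\section{Non-Convergence of Invariant Probabilities}

\subsection{Main Theorem}

\begin{thm}\label{thm-main}
Let $d\geq6$ and $0<\eps<1/2$. There is an open set $\calU\subset\calG_d$, containing $g^A$ for some matrix $A$, with the following property. For every $g\in\calU$ there are a period $P>0$ and three disjoint arcs $J_1,J_2,J_3$ of $\Reals/P\Ints$, of positive lengths and of total length at least $(1-\eps)P$, such that, for every imitation model with growth rate $g$ and every $i\in\{1,2,3\}$: if Hypothesis~\ref{hyp} holds and $\log\log(1/\mu)\in J_i$ modulo $P$ along the sequence, then every limit point $\Pi$ of $\Pi^{N,\mu}$ satisfies
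\[
\Pi(\{\ee_i\})\geq1-\eps .
\]
\end{thm}

The proof occupies Sections~\ref{sec-four} to~\ref{sec-proof}.

\subsection{A Game with Four Strategies}\label{sec-four}

We first build a game in which strategies $1,2,4$ settle at an equilibrium and forget their initial proportions. Strategy $3$ then invades and starts a cycle $1\to2\to3\to1$, always with the same phase. Write $[n]$ for the element of $\{1,2,3\}$ congruent to $n$ modulo $3$.

\begin{prop}\label{prop}
For every $R\geq60$ there are a $4\times4$ matrix $B$, a neighbourhood $\calV$ of $g^B$ in $\calG_4$ and $b_0\geq1$ with the following property. Let $f\in\calV$, and let $\psi$ be the flow of $\dot v_i=v_if_i(v)$. There are $P>0$, constants $D_*$ and $n_*$, and positive numbers $s_n$ with
\[
s_{n+3}=e^Ps_n,\qquad s_{n+1}\geq Rs_n/6,
\]
such that, if $v_3=e^{-D}$ with $D\geq D_*$ and $v_j\geq e^{-D/b_0}$ for $j\neq3$, then for some $t_0\in[0,8D]$,
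\begin{equation}\label{eq-prop}
\psi_{t_0+t}(v)_{[n]}\geq1-3e^{-s_{n-1}/2}\quad\mbox{for all } n\geq n_*,\ t\in[2s_{n-1},s_n/2].
\end{equation}
\end{prop}

\begin{proof}
\emph{Step 1: the matrix.} Put $\rho=R^2$ and, for $\eta\geq0$,
\[
B^\eta=\begin{pmatrix}
0&-2\rho&R&(2\rho+1)(2\rho+2)+\eta\\
4\rho+3&0&-\rho R&2\rho+2\\
-\rho(4\rho+3)&2&0&2\rho+3\\
1-4\rho(\rho+1)&1&-1&0
\end{pmatrix}.
\]
Row $3$ exceeds row $4$ by at least $1$ in every column. Also $B^0_{ij}+B^0_{ji}=2\rho+3$ for distinct $i,j\in\{1,2,4\}$. Hence $x\cdot B^0x=-(\rho+\frac32)|x|^2$ if $x_3=0$ and $\sum_i x_i=0$.

In this proof, $i\pm1$ is taken modulo $3$ in $\{1,2,3\}$. Put $a_i=f_{i+1}(\ee_i)$ and $c_i=-f_{i-1}(\ee_i)$, extended $3$-periodically. For $f=g^{B^0}$ we have $(a_1,a_2,a_3)=(4\rho+3,2,R)$ and $c_i=\rho a_i$, and $f_{i+1}-f_i\geq2$ on the edge $[\ee_i,\ee_{i+1}]$. We can therefore fix $\delta\in(0,1/10)$ and a bounded neighbourhood $\calV_0$ of $g^{B^0}$ such that every $f\in\calV_0$ satisfies:
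\begin{itemize}
\item[(a)] $f_3-f_4\geq1/2$ on $\Delta_4$;
\item[(b)] $(v-v')\cdot(f(v)-f(v'))\leq-|v-v'|^2$ on the face $T=\{v_3=0\}$;
\item[(c)] $f_{i+1}\geq1$ and $f_{i-1}\leq-1$ where $v_i\geq1-3\delta$, and $f_{i+1}-f_i\geq1$ where $v_{i-1}+v_4\leq2\delta$;
\item[(d)] $c_i/a_i\geq3$ and $c_i/a_{i+1}\geq R/6$.
\end{itemize}
In Steps 2 and 3, the constants $C$ and $O(1)$ are uniform over $\calV_0$.

\emph{Step 2: the cycle.} Consider an interior orbit with $v_4/v_3\leq\delta$ at time $0$. By (a), $v_4(t)\leq\delta e^{-t/2}$. Suppose that at some time $v_{i-1}\leq\delta$ and $v_{i+1}=e^{-D}<\delta$. We say that a \emph{visit} to $\ee_i$ of depth $D$ begins, and that it ends when $v_{i+1}=\delta$.

By (c), during the visit $v_{i-1}$ decreases and $v_{i+1}$ increases at exponential rate at least $1$. The integral of $|v-\ee_i|$ over the visit is thus $O(1)$. It follows that the visit lasts $D/a_i+O(1)$, and that $\log v_{i-1}$ decreases by $c_iD/a_i+O(1)$.

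After the visit, $\log(v_{i+1}/v_i)$ increases at rate at least $1$ as long as $v_{i-1}\leq\delta$. If $D$ is large, $v_i$ therefore falls to $\delta$ within time $2\log(1/\delta)$, while $\log v_{i-1}$ changes by $O(1)$. At that moment the next visit, to $\ee_{i+1}$, begins. Its depth is at least $c_iD/a_i-O(1)\geq2D$.

Consequently there is an open neighbourhood $\mathcal O$ of $\ee_3$, independent of $f$, such that every interior orbit starting in $\mathcal O$ makes visits $n=0,1,2,\dots$ to $\ee_{[n]}$, with depths $D_n\to\infty$. For $n\geq1$ the visit begins with $v_{[n-1]}=\delta$, so that
\begin{equation}\label{eq-rec}
D_{n+1}=\frac{c_n}{a_n}D_n+O(1).
\end{equation}
The levels $\delta$ are crossed transversally. Hence each $D_n$, and the time at which each visit begins, depends continuously on the starting point.

\emph{Step 3: a saddle that feeds the cycle.} At $q^0=(0,2\rho+2,0,1)/(2\rho+3)$, the coordinates $1,2,4$ of $B^0q^0$ are equal. For small $\eta>0$, negative definiteness gives a unique point $q^\eta$ in the plane of $T$ at which these coordinates of $B^\eta q^\eta$ are equal. It differs from $q^0$ and tends to $q^0$ as $\eta\to0$. With $x=q^\eta-q^0$,
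\[
0>x\cdot B^\eta x=-x\cdot B^\eta q^0=-\eta\,q^0_4\,q^\eta_1 .
\]
So $q^\eta$ lies in the relative interior of $T$. By the implicit function theorem, every $f$ close enough to $g^{B^\eta}$ has a point $q$ in the relative interior of $T$, close to $q^\eta$, at which $f_1=f_2=f_4$. This common value is $0$ because $q\cdot f(q)=0$. By (b), the linearization along $T$ is negative definite for the norm $\sum_{j\neq3} x_j^2/q_j$. By (a), the transversal eigenvalue $f_3(q)$ is at least $1/2$. Thus $q$ is a hyperbolic saddle, and one branch $\gamma$ of its unstable manifold is an interior orbit.

We use the relative entropy $W(v)=\sum_{j\neq3}q_j\log(q_j/v_j)$, as in \citet{HS}. Its derivative along the flow is $-q\cdot f(v)$. On $T$ this equals $(v-q)\cdot(f(v)-f(q))$. Since $f$ is Lipschitz, (b) gives
\begin{equation}\label{eq-W}
\dot W\leq-|v-q|^2+Cv_3 .
\end{equation}

By (a) we can parametrize $\gamma$ so that $\gamma_3(0)=\gamma_4(0)$, and then $\gamma_3(t)\leq e^{t/2}$ for $t\leq0$. Integrating (\ref{eq-W}) from $-\infty$ and using Pinsker's inequality, we get $|\gamma(t)-q|\leq Ce^{t/4}$ for $t\leq 0$. Hence $|f_j(\gamma(t))|\leq Ce^{t/4}$ for $j\neq3$, and so
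\[
\gamma_1(0)\leq Cq_1,\qquad\gamma_3(0)=\gamma_4(0)\geq q_4/C .
\]
As $\eta\to0$, $q_1^\eta$ tends to $0$ and $q_4^\eta$ stays bounded below. On the face $v_1=0$, row $3$ of $B^0$ strictly dominates rows $2$ and $4$. The orbits of $g^{B^0}$ in this face thus tend to $\ee_3$, uniformly when $v_3$ is bounded below. By continuous dependence, we can fix $\eta>0$, put $B=B^\eta$, and fix a small neighbourhood $\calV\subset\calV_0$ of $g^B$, so that for every $f\in\calV$ the orbit $\gamma$ contains a point $\gamma^*\in\mathcal O$.

\emph{Step 4: the phase.} Fix $f\in\calV$ and let $\Lambda_n=\prod_{k=0}^{n-1}c_k/a_k$. By (\ref{eq-rec}) and (d), every interior orbit starting in $\mathcal O$ satisfies
\begin{equation}\label{eq-cauchy}
|D_n/\Lambda_n-D_m/\Lambda_m|\leq C/\Lambda_m\qquad(n\geq m\geq1).
\end{equation}
For the orbit of $\gamma^*$, the ratio $D_n/\Lambda_n$ therefore has a limit $\omega$, which is positive because $D_m\to\infty$. Put
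\begin{equation}\label{eq-P}
s_n=\frac{\omega\Lambda_n}{a_n},\qquad P=\log\frac{c_1c_2c_3}{a_1a_2a_3}.
\end{equation}
Then $s_{n+3}=e^Ps_n$ and $s_{n+1}/s_n=c_n/a_{n+1}\geq R/6\geq10$.

Take $m$ large in (\ref{eq-cauchy}) and use the continuity of $D_m$. This gives a neighbourhood $\mathcal O^*$ of $\gamma^*$ such that $0.9\,\omega\leq D_n/\Lambda_n\leq1.1\,\omega$ for all $n\geq m$ and all orbits starting in $\mathcal O^*$. For large $n$, uniformly over these orbits, the $n$th visit begins before time $1.5\,s_{n-1}$ and ends after time $0.8\,s_n$. At a time in $[2s_{n-1},s_n/2]$, each of $v_{[n-1]}$, $v_{[n+1]}$ and $v_4$ is then at most $e^{-s_{n-1}/2}$.

\emph{Step 5: arrival.} It remains to show that the orbit of a point $v$ as in the statement enters $\mathcal O^*$ before time $8D$. Near $q$ we have $W=v_3+O(|v-q|^2)$. So (\ref{eq-W}) gives
\[
\dot W\leq-c\min(W,1)+Cv_3,
\]
where $c>0$ and $C$ are now uniform over $\calV$. Let $L\geq1$ bound all the $|f_i|$ on $\calV$, and put $b_0=\max(1,8L/c)$.

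Up to time $D/(2L)$ we have $e^{-3D/2}\leq v_3\leq e^{-D/2}$. Initially $W\leq D/b_0$. For large $D$, it follows that $W\leq1$ at time $D/(4L)$, and that $W=o(1)$ at time $D/(2L)$. At that time the orbit is within $o(1)$ of $q$, with $v_3>0$. By the Hartman--Grobman theorem, it leaves a fixed small neighbourhood of $q$ within $o(1)$ of $\gamma$. This takes time at most $6D$, because $f_3\geq1/4$ near $q$. After a further bounded time the orbit is in $\mathcal O^*$.
\end{proof}

\subsection{The Open Set}\label{sec-open}

Put $\eps_1=\eps/8$ and choose $R\geq60$ such that $\eps\log(R/6)\geq\log(3/\eps_1)$. Take $B$, $\calV$ and $b_0$ from Proposition~\ref{prop}, let $b=1+2\max|B_{ij}|$, and choose $K$ such that
\[
\sqrt K\geq\max(16\,b\,b_0,\ 40/\eps_1).
\]

Divide the states into three groups, indexed by $k\in\Ints/3\Ints$:
\[
I_0=\{1,2,3,4\},\qquad I_1=\{6,\dots,d\},\qquad I_2=\{5\}.
\]
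Let $k(i)$ be the group of state $i$, and let $u_k=y_{I_k}$. The groups play a rock--scissors--paper game $\Gamma$, which serves as a clock:
\[
\Gamma_{kk}=0,\quad\Gamma_{k+1,k}=\alpha_k,\quad\Gamma_{k,k+1}=-\alpha_k-3K,\qquad(\alpha_0,\alpha_1,\alpha_2)=(1,K,K).
\]
This game has no symmetric Nash equilibrium on the boundary. It thus has an interior one $p$, and the coordinates of $\Gamma p$ are equal. Moreover,
\begin{equation}\label{eq-Gamma}
x\cdot\Gamma x=\tfrac32K|x|^2\quad\mbox{if }x_0+x_1+x_2=0 .
\end{equation}

For $\beta>0$, define
\[
A_{ij}=\Gamma_{k(i)k(j)}+\beta B_{ij}1_{\{i,j\leq4\}}-\beta\sqrt K\,1_{\{i=3,\,j=5\}},
\]
\[
\calU=\{g\in\calG_d:\ \|g-g^A\|_{C^2}<\beta^2\}.
\]
The last term of $A$ makes state $3$ arrive late. We identify $\Delta_4$ with the face $u_0=1$, and let $f=(g_1,\dots,g_4)/\beta$ on this face. As $\beta\to0$, uniformly over $g\in\calU$, the map $f$ tends to $g^B$ and $g_i$ tends to $g^\Gamma_{k(i)}(u)$, both in $C^2$.

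We can therefore fix a new $\delta\in(0,1/30)$, and then take $\beta$ small enough that every $g\in\calU$ satisfies:
\begin{itemize}
\item[(U1)] where $u_k\geq1-10\delta$, we have $\frac34\alpha_k\leq g_i\leq\frac54\alpha_k$ for $i\in I_{k+1}$, and $g_i\leq-2K$ for $i\in I_{k-1}$;
\item[(U2)] where $u_{k-1}\leq\delta$, we have $g_i-g_j\geq1/2$ for $i\in I_{k+1}$ and $j\in I_k$;
\item[(U3)] $\bigl|g_i-g_j+\beta\sqrt K\,y_5(1_{\{i=3\}}-1_{\{j=3\}})\bigr|\leq b\beta$ for $i,j\in I_0$;
\item[(U4)] $f\in\calV$, and $F$ is $\frac18$-Lipschitz on $\Delta_4$.
\end{itemize}
We also require $\beta\leq1/2$, and that $\beta$ be small enough for Lemma~\ref{lem-start} below. None of these conditions involves $r_{ij}$ or $m_{ij}$ other than through $g$.

For $g\in\calU$, let $P$ and $s_n$ be given by Proposition~\ref{prop} for $f$. The $n$th \emph{window} is the set of $\ell$ such that
\begin{equation}\label{eq-window}
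s_{n-1}/\eps_1\leq\beta\ell\leq s_n/3 .
\end{equation}
In the variable $\log\ell$, the windows with $[n]=i$ are the translates of one interval by multiples of $P$. This interval defines the arc $J_i$. The three arcs have positive length, and the gaps between them have total length $3\log(3/\eps_1)\leq3\eps\log(R/6)\leq\eps P$.

\subsection{Two Probabilistic Estimates}

From now on we fix a model with $g\in\calU$ and assume Hypothesis~\ref{hyp}. Constants may depend on the model, but not on $(N,\mu)$. Put
\[
\theta=\mu\ell^3,\qquad\ell'=\log(1/\theta)\sim\ell,\qquad z_I=\log\max(Y_I,\theta)\in[-\ell',0].
\]

\begin{lem}\label{lem-path}
Fix $M>0$. With probability tending to $1$, uniformly in $Y(0)$, the following hold for all $0\leq s\leq t\leq M\ell$ and all nonempty proper sets of states $I$.
\begin{itemize}
\item[(P1)] If $Y_I\geq\theta$ on $[s,t)$, then $\bigl|\log\frac{Y_I(t)}{Y_I(s)}-\int_s^tg_I(Y)\bigr|\leq1$.
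\item[(P2)] If $t-s\geq\sqrt\ell$ and $\min_{i\in I}g_i(Y)\geq1/2$ on $[s,t)$, then $Y_I\geq10\theta$ at some time in $[s,t]$.
\item[(P3)] $\bigl|Y(t)-Y(s)-\int_s^tF(Y)\bigr|\leq\mu^{1/3}$.
\end{itemize}
\end{lem}

\begin{proof}
The process $Y_I$ has drift $y_Ig_I+O(\mu)$ and jumps by $\pm1/N$ at total rate at most $CN(y_I+\mu)$. Consider
\[
Z(t)=\int_0^t1_{\{Y_I(s-)\geq\theta\}}\bigl(d\log Y_I(s)-g_I(Y(s))\,ds\bigr).
\]
Its drift and the rate of its predictable quadratic variation are both $O(\mu/\theta+1/(N\theta))=O(\ell^{-3})$. By Doob's inequality, $\sup_{t\leq M\ell}|Z(t)|\to0$ in probability. This gives (P1). Similarly, (P3) holds because the martingale part of $Y$ has variance $O(\ell/N)=O(\ell\mu)$ at time $M\ell$, and mutations contribute $O(\ell\mu)$ to the integrated drift.

For (P2), let $S=\{y_I<10\theta,\ \min_{i\in I}g_i\geq1/2\}$. On $S$, the drift of $Y_I$ is at least $c(y_I+\mu)$ for some $c>0$. Let $\phi=\log(y_I+\kappa\mu)$, where $\kappa\geq2$ is a large constant. Using $N\mu\geq1$ and $\log(1+x)\geq x-x^2$ for $|x|\leq1/2$, we find
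\[
\calL\phi\geq\Bigl(c-\frac C\kappa\Bigr)\frac{y_I+\mu}{y_I+\kappa\mu}\geq\frac c{2\kappa}\quad\mbox{on }S.
\]
Up to the exit from $S$, $\phi$ varies by $O(\log\ell)$. By Dynkin's formula, the mean exit time is $O(\log\ell)$ from any point. By the Markov property, the probability of staying in $S$ throughout a given interval of length $\sqrt\ell/2$ is at most $\exp(-c'\sqrt\ell/\log\ell)$. A union bound over $O(\sqrt\ell)$ consecutive intervals gives (P2).
\end{proof}

On the event of Lemma~\ref{lem-path} we have two further bounds. First, if $\max_{i\in I}g_i(Y)\leq a$ on $[s,t)$ for a real number $a$, then
\begin{equation}\label{eq-up}
z_I(t)\leq\max\bigl\{z_I(s)+a(t-s),\ -\ell'+a^+(t-s)\bigr\}+2 .
\end{equation}
Indeed, if $Y_I(t)>\theta$, apply (P1) from $s$ or from the last entrance of $Y_I$ into $[\theta,1]$, at which $Y_I\leq2\theta$. Second, if $\min_{i\in I}g_i(Y)\geq1/2$ on $[s,t)$, then
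\begin{equation}\label{eq-grow}
z_I(t)=z_I(s)+\int_s^tg_I(Y)+O(\sqrt\ell).
\end{equation}
Indeed, until $Y_I\geq10\theta$, which by (P2) takes time at most $\sqrt\ell$, $z_I$ changes by $O(1)$. From then on, (P1) applies and keeps $Y_I$ above $\theta$.

\begin{lem}\label{lem-start}
If $\beta$ is small enough, then for every model with $g\in\calU$, every limit point of $\Pi^{N,\mu}$ is supported by $\{\max_ku_k=1\}$.
\end{lem}

\begin{proof}
On vectors with zero sum, use the scalar product $\langle x,x'\rangle=\sum_kx_kx'_k/p_k$ and its norm $\|\cdot\|$. Let $F^\Gamma$ be the replicator field of $\Gamma$. Then $\langle x,DF^\Gamma(p)x\rangle=x\cdot\Gamma x$. By (\ref{eq-Gamma}), we can fix $\zeta>0$ such that the disc $\|u-p\|\leq6\zeta$ is interior and $DF^\Gamma$ is uniformly positive definite on it.

\emph{Recurrent points.} Let $H=\sum_kp_k\log u_k$. Where all the $u_k$ are positive, its derivative along $\varphi$ is $-\frac32K|u-p|^2+O(\beta)$. Choose $H_0<H(p)$ such that $\{H\geq H_0\}\subset\{\|u-p\|<\zeta\}$. For small $\beta$, $H$ decreases strictly on $\{-\infty<H\leq H_0\}$, so this set contains no recurrent point. If $u_{k-1}=0$ and $u_ku_{k+1}>0$, then $u_{k+1}/u_k$ increases strictly by (U2). A limit point is invariant for $\varphi$. By Poincar\'e's recurrence theorem, it is thus carried by
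\[
\{\textstyle\max_ku_k=1\}\cup\{\|u-p\|<\zeta\}.
\]
In particular, $\Pi^{N,\mu}(\zeta\leq\|u-p\|\leq6\zeta)\to0$. We must show that the central region also loses its mass.

\emph{A repelling graph.} Over the disc, use the coordinates $(u,w)$, where $w_i=y_i/u_{k(i)}$ ranges over a product of simplices. In these coordinates, $F+\mu G$ differs from $(F^\Gamma(u),0)$ by $O(\beta)+O(\mu)$ in $C^2$. Place the product of simplices inside a torus $\mathbb T$ of the same dimension, and extend this difference with a comparable $C^2$ norm.

For the field $(F^\Gamma(u),0)$, the set $\{p\}\times\mathbb T$ is a compact, normally repelling manifold of equilibria. Such a manifold persists under $C^2$-small perturbations as a $C^2$-close invariant manifold \citep[Theorem~4.1]{HPS}. So for small $\beta$ and $\mu$ there is an invariant graph $u=h(w)$, where $h-p$ is small in $C^2$, uniformly in $\mu$. In particular $\|h-p\|\leq\zeta$.

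Put $\xi=u-h(w)$. The derivative $\dot\xi$ of $\xi$ along $F+\mu G$ vanishes on the graph, and its differential in $u$ is close to $DF^\Gamma$. Hence $\langle\xi,\dot\xi\rangle\geq c\|\xi\|^2$ for some $c>0$.

\emph{A test function.} The jumps of $\xi(Y)$ have size $O(1/N)$ and total rate $O(N)$, and its drift is $\dot\xi+O(1/N)$. After decreasing $c$, the transitions from state $5$ to $I_1$ have total rate at least $cN$. Since $Dh$ is small, each moves $\xi$ by at least $c/N$. Let $Q=\|\xi\|^2+\kappa/N$. Taylor's formula gives
\[
\calL\log Q\geq\frac{2c\|\xi\|^2+c^3/N}{Q}-\frac{C\|\xi\|^2}{NQ^2}-O(N^{-1/2}).
\]
Since $NQ\geq\kappa$, the right side is at least some $c'>0$ if the constant $\kappa$, and then $N$, are large.

Let $\chi$ be smooth and nondecreasing, with $\chi(s)=s$ for $s\leq9\zeta^2$ and $\chi$ constant for $s\geq16\zeta^2$. The function $\phi=\log(\chi(\|\xi\|^2)+\kappa/N)$ is constant for $\|u-p\|\geq5\zeta$, so it extends to $\Delta_d$. We have $\calL\phi\geq c'$ where $\|\xi\|\leq2\zeta$, and in particular where $\|u-p\|\leq\zeta$. Also $\calL\phi\geq-C$ everywhere, and $\calL\phi=0$ where $\|u-p\|>6\zeta$. From $\int\calL\phi\,d\Pi^{N,\mu}=0$ we obtain
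\[
c'\,\Pi^{N,\mu}(\|u-p\|\leq\zeta)\leq C\,\Pi^{N,\mu}(\zeta\leq\|u-p\|\leq6\zeta)\to0 .\qedhere
\]
\end{proof}

\subsection{Proof of the Main Theorem}\label{sec-proof}

Assume that $\ell$ lies in the $n$th window (\ref{eq-window}), where $[n]$ is constant along the sequence. Note that $n\to\infty$. Start $Y$ from $\Pi^{N,\mu}$ and put $M=36/\eps$. We argue on the time interval $[0,M\ell]$, on the event of Lemma~\ref{lem-path}, and for large $\ell$. Here $u_k$ stands for $Y_{I_k}$.

\emph{Step 1: the clock.} Let $D_0$ be a large constant. Suppose that at time $\sigma$ we have $u_{k-1}\leq\delta$ and $D:=-z_{I_{k+1}}\geq D_0$. We say that a \emph{reign} of group $k$ of depth $D$ begins, and that it ends at the first time $\tau$ at which $u_{k+1}\geq\delta$. By Lemma~\ref{lem-start}, a reign begins at time $0$ with probability tending to $1$.

By (U1) and (\ref{eq-up}), $u_{k-1}\leq e^2\delta$ as long as $u_k\geq1-10\delta$. Hence the latter inequality holds throughout the reign. Applying (\ref{eq-up}) and (\ref{eq-grow}) to $I_{k+1}$ gives
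\begin{equation}\label{eq-reign}
\frac{4D}{5\alpha_k}-C\leq\tau-\sigma\leq\frac{4D}{3\alpha_k}+O(\sqrt\ell).
\end{equation}
Applying (\ref{eq-up}) to $I_{k-1}$ then gives $z_{I_{k-1}}(\tau)\leq-\min(\frac85D,\ell')+C$.

By (U2) and (P1), $u_k$ falls to $\delta$ within a bounded time after $\tau$, provided that $u_{k-1}\leq\delta$ in the meantime. This proviso holds by (\ref{eq-up}) if $D_0$ is large. The next reign, of group $k+1$, begins at that moment. Its depth is at least $\min(\frac85D,\ell')-C_1$, where $C_1$ does not depend on $D_0$. Taking $D_0\geq10\,C_1$, this depth is at least $\min(\frac32D,\ell'-C_1)$.

Call a reign \emph{full} if its depth is at least $\ell'-C_1$. Every reign after a full one is full. The earlier reigns have geometrically increasing depths, so there are $O(\log\ell)$ of them and their depths add up to at most $3\ell$. By (\ref{eq-reign}), the first full reign begins before time $5\ell$, and a full reign of group $k$ lasts between $3\ell/(4\alpha_k)$ and $3\ell/(2\alpha_k)$.

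A \emph{round} is the interval from the beginning of a full reign of group $2$ to the beginning of the next one. It lasts between $3\ell/4$ and $2\ell$. The complete rounds cover $[0,M\ell]$, except for a set of length at most $9\ell$.

\emph{Step 2: the reset.} Consider a complete round. Let $[\sigma,\tau]$ be its reign of group $2$, let $[\sigma',\tau']$ be its reign of group $0$, and put $t_1=\sigma'+\ell/K$. Then
\begin{equation}\label{eq-t1}
t_1-\sigma\leq\frac{3\ell}K,\qquad\frac{\ell}{2K}\leq\int_\sigma^{t_1}Y_5\leq\frac{3\ell}K .
\end{equation}

The first reign is full, so $z_{\{j\}}(\sigma)=-\ell'+O(1)$ for each $j\in I_0$. By (\ref{eq-grow}), for $j,j'\in I_0$ and $t=\tau$,
\begin{equation}\label{eq-ratio}
z_{\{j\}}(t)-z_{\{j'\}}(t)=\int_\sigma^t(g_j-g_{j'})(Y)+O(\sqrt\ell).
\end{equation}
For $t\leq t_1$, the right side is at most $\ell/2$ in absolute value, by (U3) and (\ref{eq-t1}). Also $u_0$ is bounded below by a positive constant on $[\tau,t_1]$. By (P1), the four coordinates therefore stay above $\theta$ on $[\tau,t_1]$, and (\ref{eq-ratio}) holds on this whole interval.

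Let $V=(Y_1,\dots,Y_4)/u_0$, $v=V(t_1)$ and $\lambda=\beta\ell/K$. By (U3), (\ref{eq-t1}) and (\ref{eq-ratio}), for $j,j'\in\{1,2,4\}$,
\[
\Bigl|\log\frac{v_j}{v_{j'}}\Bigr|\leq3b\lambda+O(\sqrt\ell),\qquad
\Bigl|\log\frac{v_j}{v_3}-\beta\sqrt K\int_\sigma^{t_1}Y_5\Bigr|\leq3b\lambda+O(\sqrt\ell).
\]
Write $v_3=e^{-D}$. Since $\sqrt K\geq16\,b\,b_0$, we get
\[
\tfrac14\sqrt K\,\lambda\leq D\leq4\sqrt K\,\lambda,\qquad\log(1/v_j)\leq4b\lambda\leq D/b_0\quad(j\neq3).
\]
Thus Proposition~\ref{prop} applies to $v$, with $t_0/\beta\leq32\,\ell/\sqrt K$.

\emph{Step 3: the reign of group $0$.} Let $t\in[t_1,\tau']$. By (\ref{eq-up}), $u_2(t)\leq e^2\theta$. If $u_1(t)\geq10\theta$, then by (P1) and (U1), $u_1$ stays above $\theta$ until $\tau'$ and $u_1(t)\leq e^{1-3(\tau'-t)/4}$. In all cases,
\[
|Y(t)-V(t)|\leq C\theta+Ce^{-(\tau'-t)/2}.
\]
Together with (P3), this gives
\[
\Bigl|V(t)-v-\int_{t_1}^tF(V)\Bigr|\leq C\mu^{1/3}+Ce^{-(\tau'-t)/2}.
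\]
On $\Delta_4$ we have $\varphi_t=\psi_{\beta t}$, and $F$ is $\frac18$-Lipschitz. Since $t-t_1\leq3\ell/2$, Gronwall's lemma yields
\[
\bigl|Y(t)-\psi_{\beta(t-t_1)}(v)\bigr|\leq Ce^{-\ell/3+3\ell/16}+Ce^{-(\tau'-t)/2}.
\]
This tends to $0$, uniformly for $t\leq\tau'-\sqrt\ell$. By (\ref{eq-window}), $\beta(t-t_1)\leq s_n/2$. So (\ref{eq-prop}) shows that $Y_{[n]}(t)=1-o(1)$, uniformly for
\[
t_1+\frac{t_0+2s_{n-1}}\beta\leq t\leq\tau'-\sqrt\ell .
\]
By (\ref{eq-window}) again, the rest of the round has length at most
\[
\frac{3\ell}K+\frac{32\,\ell}{\sqrt K}+2\eps_1\ell+\sqrt\ell+\frac{2\ell}K\leq3\eps_1\ell .
\]

\emph{Step 4: conclusion.} Fix $a>0$. There are at most $4M/3$ complete rounds. With probability tending to $1$, the fraction of $[0,M\ell]$ during which $Y_{[n]}<1-a$ is therefore at most $4\eps_1+9/M<\eps$. By stationarity, the expectation of this fraction is $\Pi^{N,\mu}(y_{[n]}<1-a)$. Every limit point $\Pi$ thus gives mass at least $1-\eps$ to the closed set $\{y_{[n]}\geq1-a\}$. Letting $a\to0$ proves Theorem~\ref{thm-main}.\hfill$\Box$

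\subsection{Consequences for the Usual Limits}

\begin{coro}\label{coro}
Let $\calU$ be the set constructed for Theorem~\ref{thm-main}.
\begin{enumerate}
\item Assume that $\mu_N\to0$, $N\mu_N\geq1$ and $\log\mu_{N+1}/\log\mu_N\to1$; for example, $\mu_N=N^{-a}$ with $0<a\leq1$. For every model with $g\in\calU$, the sequence $\Pi^{N,\mu_N}$ does not converge.
\item Take any model with $g\in\calU$ and, for each $\mu>0$, any limit point $\Pi^{\infty,\mu}$ of $\Pi^{N,\mu}$ as $N\to\infty$. Then $\Pi^{\infty,\mu}$ does not converge as $\mu\to0$.
\item Let $\mathcal A$ be the nonempty open set of positive matrices $A'$ such that $g^{A'}\in\calU$. Fix any sequence $(N,\mu)$ satisfying Hypothesis~\ref{hyp}. For Lebesgue almost every $A'\in\mathcal A$, the invariant probabilities of the Moran process of $A'$ do not converge along this sequence.
\end{enumerate}
\end{coro}

\begin{proof}
No probability has two atoms of mass greater than $1/2$. So convergence fails as soon as $\log\ell$ visits both $J_1$ and $J_2$ infinitely often. This is the case in item~1, where $\log\ell$ tends to infinity with increments tending to $0$.

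For item~2, choose $\mu_k\to0$ with $\log\log(1/\mu_k)$ alternately in $J_1$ and $J_2$. Then choose $N_k\geq1/\mu_k$ such that $\Pi^{N_k,\mu_k}$ is within $1/k$ of $\Pi^{\infty,\mu_k}$ in the Prokhorov metric.

For item~3, pass to a subsequence along which the values $x_k$ of $\log\ell$ satisfy $x_{k+1}\geq x_k+1$. By Weyl's metric theorem, $(tx_k)$ is then equidistributed modulo $1$ for almost every real $t$ \citep[Chapter~1, Section~4]{KN}. By (\ref{eq-P}), the period is
\[
P(A')=\sum_{i=1}^3\log\frac{A'_{ii}-A'_{[i-1],i}}{A'_{[i+1],i}-A'_{ii}} .
\]
The function $1/P$ has no critical point on $\mathcal A$, so the preimage of a null set is null. Hence, for almost every $A'$, the sequence $x_k$ is dense modulo $P(A')$.
\end{proof}

\subsection{The Brownian Case}

Call a smooth vector field on the unit sphere $S^{d-1}$ \emph{reflection-symmetric} if it commutes with the $d$ maps $x_i\mapsto-x_i$. For such a field $X$, let $\nu_\mu$ be the invariant probability of the diffusion with generator $X+\frac\mu2\Delta_{S^{d-1}}$, where $\Delta_{S^{d-1}}$ is the Laplace--Beltrami operator.

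\begin{thm}\label{thm-sphere}
Let $d\geq6$ and $0<\eps<1/2$. In the space of reflection-symmetric vector fields on $S^{d-1}$, with the $C^\infty$ topology, there is a nonempty open set on which the following holds. For each $i\in\{1,2,3\}$, some limit point of $\nu_\mu$ as $\mu\to0$ gives mass at least $1-\eps$ to $\{\ee_i,-\ee_i\}$. In particular, $\nu_\mu$ does not converge.
\end{thm}

\begin{proof}
Put $y_i=x_i^2$. The function $X_i/x_i$ is smooth and even in every coordinate. By \citet{Whitney}, it can be written $\frac12g_i(y)$ with $g\in\calG_d$, and $g$ depends continuously on $X$. The fields with $g\in\calU$ thus form an open set, which contains the polynomial field given by $g^A$.

By It\^o's formula, the image $Y$ of the diffusion in $\Delta_d$ has drift $y_ig_i(y)+\mu(1-d\,y_i)$ and covariance matrix
\[
4\mu\sum_{i<j}y_iy_j(\ee_j-\ee_i)(\ee_j-\ee_i)^{\top}.
\]
This drift is $F+\mu G$ with $m_{ij}=1$. Put $N=1/\mu$. The quadratic variation of $Y_I$ has rate at most $4y_I/N$. In the central region of Lemma~\ref{lem-start}, that of $\xi(Y)$ has rate between $c/N$ and $C/N$.

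Apart from the smallness of the jumps, these are the only properties of the noise used in Lemmas~\ref{lem-path} and~\ref{lem-start}. Both lemmas therefore hold, with It\^o's formula in place of Taylor's. Section~\ref{sec-proof} uses only these lemmas and stationarity. So the conclusion of Theorem~\ref{thm-main} holds for the image of $\nu_\mu$ under $x\mapsto y$. The preimage of $\ee_i$ under this map is $\{\ee_i,-\ee_i\}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ashwin and Field(1999)]{AF}
Ashwin, P., Field, M., 1999. Heteroclinic networks in coupled cell systems. Arch. Ration. Mech. Anal. 148, 107--143.

\bibitem[Ashwin et~al.(2002)]{ARS}
Ashwin, P., Rucklidge, A.M., Sturman, R., 2002. Infinities of stable periodic orbits in systems of coupled oscillators. Phys. Rev. E 66, 035201.

\bibitem[Bakhtin(2011)]{Bakhtin}
Bakhtin, Y., 2011. Noisy heteroclinic networks. Probab. Theory Related Fields 150, 1--42.

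\bibitem[Bena\"im(1998)]{Ben98}
Bena\"im, M., 1998. Recursive algorithms, urn processes and chaining number of chain recurrent sets. Ergodic Theory Dynam. Systems 18, 53--87.

\bibitem[Bena\"im and Le~Boudec(2011)]{BLB}
Bena\"im, M., Le~Boudec, J.-Y., 2011. On mean field convergence and stationary regime. arXiv:1111.5710.

\bibitem[Binmore and Samuelson(1997)]{BinSam}
Binmore, K., Samuelson, L., 1997. Muddling through: noisy equilibrium selection. J. Econom. Theory 74, 235--265.

\bibitem[Borkar and Sundaresan(2012)]{BS}
Borkar, V.S., Sundaresan, R., 2012. Asymptotics of the invariant measure in mean field models with jumps. Stoch. Syst. 2, 322--380.

\bibitem[Chawanya(1997)]{Chawanya}
Chawanya, T., 1997. Coexistence of infinitely many attractors in a simple flow. Physica D 109, 201--241.

\bibitem[Chazottes and Hochman(2010)]{CH}
Chazottes, J.-R., Hochman, M., 2010. On the zero-temperature limit of Gibbs states. Comm. Math. Phys. 297, 265--281.

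\bibitem[Coquille et~al.(2021)]{CKS}
Coquille, L., Kraut, A., Smadi, C., 2021. Stochastic individual-based models with power law mutation rate on a general finite trait space. Electron. J. Probab. 26.

\bibitem[Durrett and Mayberry(2011)]{DM}
Durrett, R., Mayberry, J., 2011. Traveling waves of selective sweeps. Ann. Appl. Probab. 21, 699--744.

\bibitem[van Enter and Ruszel(2007)]{vER}
van Enter, A.C.D., Ruszel, W.M., 2007. Chaotic temperature dependence at zero temperature. J. Stat. Phys. 127, 567--573.

\bibitem[Freidlin and Wentzell(2012)]{FW}
Freidlin, M.I., Wentzell, A.D., 2012. Random Perturbations of Dynamical Systems, 3rd ed. Springer.

\bibitem[Fudenberg and Imhof(2006)]{FI}
Fudenberg, D., Imhof, L.A., 2006. Imitation processes with small mutations. J. Econom. Theory 131, 251--262.

\bibitem[Gaunersdorfer(1992)]{Gau}
Gaunersdorfer, A., 1992. Time averages for heteroclinic attractors. SIAM J. Appl. Math. 52, 1476--1489.

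\bibitem[Hirsch et~al.(1977)]{HPS}
Hirsch, M.W., Pugh, C.C., Shub, M., 1977. Invariant Manifolds. Lecture Notes in Mathematics 583, Springer.

\bibitem[Hofbauer and Sigmund(1998)]{HS}
Hofbauer, J., Sigmund, K., 1998. Evolutionary Games and Population Dynamics. Cambridge University Press.

\bibitem[Kifer(1988)]{Kifer}
Kifer, Y., 1988. Random Perturbations of Dynamical Systems. Birkh\"auser.

\bibitem[Kuipers and Niederreiter(1974)]{KN}
Kuipers, L., Niederreiter, H., 1974. Uniform Distribution of Sequences. Wiley.

\bibitem[Kurtz(1970)]{Kurtz}
Kurtz, T.G., 1970. Solutions of ordinary differential equations as limits of pure jump Markov processes. J. Appl. Probab. 7, 49--58.

\bibitem[May and Leonard(1975)]{ML}
May, R.M., Leonard, W.J., 1975. Nonlinear aspects of competition between three species. SIAM J. Appl. Math. 29, 243--253.

\bibitem[Palis(2000)]{Palis}
Palis, J., 2000. A global view of dynamics and a conjecture on the denseness of finitude of attractors. Ast\'erisque 261, 335--347.

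\bibitem[Sandholm(2012)]{Sandholm}
Sandholm, W.H., 2012. Stochastic imitative game dynamics with committed agents. J. Econom. Theory 147, 2056--2071.

\bibitem[Stone and Holmes(1990)]{SH}
Stone, E., Holmes, P., 1990. Random perturbations of heteroclinic attractors. SIAM J. Appl. Math. 50, 726--743.

\bibitem[Whitney(1943)]{Whitney}
Whitney, H., 1943. Differentiable even functions. Duke Math. J. 10, 159--160.

\end{thebibliography}

\end{document}
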